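# Style Looks Like Error: How Many Experts Does It Take To Rule Out A Hallucination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is calibrated on pairs of expert responses can bound the probability that its own answer is one the expert would never give. For long answers, however, slight uncertainty about each token drives the certified confidence to zero, even when no answer is wrong. We ask how many responses per query are needed to repair this, if the model may use their entire joint distribution. For an answer of length $L$ with small, independent, continuously distributed errors in its token probabilities, the number depends on where the experts start writing. If they start from scratch, there is a sharp threshold at $e^{\Gamma L}$ responses, with an explicit $\Gamma>0$: the best valid confidence is exponentially close to zero below it and exponentially close to one above it. If they may continue each other's prefixes, $\Theta(L)$ responses are necessary and sufficient. If they may continue the model's prefixes, the number is $\Theta(\log L)$, and we find the leading constant. The lower bounds hold with unlimited data and perfect calibration.

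## 1 Introduction

A generative model can be unsure whether an answer is acceptable, or it can be unsure how often an expert would choose that particular wording. Only the first is a reason to withhold the answer. Suppose a model knows that a proof is correct, but does not know whether the expert begins a sentence with "Thus" 45% or 55% of the time. We would like it to report that the proof is safe to output.

Johnson et al. (2024) showed how to obtain such a report from correct examples alone. They call a response $y$ a *statistical hallucination* if the expert gives it probability zero. They prove that if a model $\hat p$ is calibrated at predicting two independent responses, then its *cheat-corrected confidence*
$$C_{\rm cheat}(y)=\hat p(y)^2/\hat p(y,y)$$
is a lower bound on the probability that $y$ is not hallucinated. A model that knows the expert exactly has confidence one at every length. They also note that uncertainty about style makes the bound conservative.

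The loss compounds with length. Let responses be strings of 1000 bits, and let each of the expert's next-bit probabilities be independently uniform on $[0.45,0.55]$. No response is ever hallucinated, and the model's excess log loss is below 0.002 nats per token. Yet every response has confidence about 0.036.

The natural remedy is to collect $k>2$ responses, since the law of $k$-tuples recovers all of the model's uncertainty as $k\to\infty$ (Ahdritz et al., 2025). We determine how large $k$ must be. Our contributions are:

- We define the best confidence that can be certified from $k$ responses. Under stylistic uncertainty it equals $C_{\rm cheat}$ when $k=2$ (Proposition 2.4).
- We prove that for independent responses it jumps from nearly zero to nearly one at $k=e^{(\Gamma+o(1))L}$ (Theorem 3.1). In the binary example, this threshold asymptotically doubles about every 14 tokens.
- We show that $\Theta(L)$ responses are necessary and sufficient when experts continue prefixes of earlier expert responses, even if these are chosen adaptively (Theorem 4.1).
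- We show that the number falls to $\Theta(\log L)$ when experts continue the model's prefixes (Theorem 4.2). In the example, four responses certify confidence 0.97.
- We show that the three regimes remain separated when the model may randomize its answer (Theorem 5.1).

## 2 Pairs Cannot Tell Style From Error

Responses are strings of $L$ tokens from a finite vocabulary. An *expert* $p$ assigns a next-token distribution $p(\cdot\mid v)$ to every prefix $v$, and so a probability $p(y)$ to every response. Each query determines an expert. A calibrated model averages over a group of queries that it does not distinguish. We fix one such group and write $\pi$ for the law of $p$ within it. We call $\pi$ a *process*.

### 2.1 A Calibrated Model Knows Only The Law Of Its Data

**Definition 2.1.** A **$k$-response protocol** chooses prefixes $v_1,\dots,v_k$ in turn, using its own randomness and the results so far. For each $v_i$ it receives a response $Y_i$ that extends $v_i$ with fresh tokens drawn from $p$. Its type is

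- **independent** (ind) if every $v_i$ is empty;
- **expert-forked** (exp) if every $v_i$ is empty or is a prefix of an earlier $Y_j$;
- **free** if the prefixes are unrestricted.

The list $(v_i,Y_i)_{i\le k}$ is its **transcript**.

A calibrated model of transcripts reports their law averaged over $p\sim\pi$. If another process gives the same law, the model is calibrated for that process too. Any guarantee derived from calibration must therefore hold for both.

**Definition 2.2.** Two processes are **$(k,\tau)$-equivalent** if they give the same transcript law under every $k$-response protocol of type $\tau$. The **best certifiable confidence** in $y$ is
$$C_k^\tau(y)=\inf\big\{\,P_{p\sim\pi'}[p(y)>0]\ :\ \pi'\text{ is }(k,\tau)\text{-equivalent to }\pi\,\big\}.$$

No score computed from these laws can exceed $C_k^\tau$ and still be valid for every process. Clearly $C_k^{\rm ind}\le C_k^{\rm exp}\le C_k^{\rm free}$, and each is nondecreasing in $k$.

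### 2.2 Small Token Errors Destroy Pair Confidence

Fix $0<a<1<b$. Let $\nu$ be a distribution on $[a,b]$ with mean one, whose density lies between two positive constants. The interval may be arbitrarily short.

**Definition 2.3.** A process has **stylistic uncertainty** about $y$ if
$$p(y_t\mid y_{<t})=q_tW_t,\qquad W_1,\dots,W_L\ \text{i.i.d. with law }\nu,$$
for constants $0<q_t<1/b$, and $W$ is independent of the rest of the expert. The rest consists of the next-token distributions off the path of $y$, and the relative probabilities of the tokens that leave that path.

Here $q_t$ is the model's own next-token probability. Write $Z_t=W_1\cdots W_t$ and $Z_0=1$. For any other process we define $W$ and $Z$ using the same $q_t$, so that hallucination is the event $Z_L=0$. Under stylistic uncertainty this event never occurs.

We assume Definition 2.3 through Section 4. The binary example satisfies it for every $y$, with $\nu$ uniform on $[0.9,1.1]$.

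**Proposition 2.4.** *For all three protocol types, $C_2^\tau(y)=C_{\rm cheat}(y)=(\mathbb E W_1^2)^{-L}$.*

(All proofs are in Appendix A.) Thus no better score, and no better way of collecting two responses, avoids the decay.

## 3 Independent Responses Have A Sharp Exponential Threshold

Our main result locates the point at which more responses begin to help. Define
$$\Gamma=\tfrac12\,\mathbb E\log(b/W_1)>0 .$$

**Theorem 3.1.** *For every $\eta>0$ there is $c>0$, depending only on $\nu$ and $\eta$, such that for all large $L$,*
$$k\le e^{(\Gamma-\eta)L}\ \Longrightarrow\ C_k^{\rm ind}(y)\le e^{-cL},$$
$$k\ge e^{(\Gamma+\eta)L}\ \Longrightarrow\ C_k^{\rm ind}(y)\ge 1-e^{-cL}.$$

Below the threshold, some process almost always forbids $y$ and yet produces exactly the same distribution of $k$-tuples. For noise uniform on $[1-\gamma,1+\gamma]$, we have $\Gamma\sim\gamma/2$ as $\gamma\to0$. The exponent is first order in the noise, although the excess log loss is second order.

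The upper bound only requires scoring $y$ against copies of itself. For $0<\alpha<\beta$ and $m=\lfloor k/2\rfloor$, let $T_m$ be the Chebyshev polynomial and set
$$g_{\alpha,\beta}(w)=\frac{T_m\big(\frac{\alpha+\beta-2w}{\beta-\alpha}\big)^2}{T_m\big(\frac{\alpha+\beta}{\beta-\alpha}\big)^2},\qquad \rho_{\alpha,\beta}=\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}.$$
This polynomial is nonnegative, has degree at most $k$, and satisfies
$$g_{\alpha,\beta}\ge1\text{ on }(-\infty,0],\qquad g_{\alpha,\beta}\le 1\text{ on }[0,\beta],\qquad g_{\alpha,\beta}\le4\rho_{\alpha,\beta}^{-2m}\text{ on }[\alpha,\beta].\tag{1}$$
So $\mathbb E\,g_{\alpha,\beta}(Z_L)$ bounds the hallucination probability of any process. The model can compute it from $\mathbb EZ_L^j=\hat p(y,\dots,y)/\hat p(y)^j$, with $j$ copies of $y$. The bound becomes small once $k^2$ far exceeds the ratio of the largest value of $Z_L$ to its typical value.

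The lower bound says that the rest of the tuple distribution cannot improve this exponent. This is not automatic, because the rest can be very informative. If $\nu$ had just two atoms $w_1,w_2>0$, four independent responses would reveal that
$$\mathbb E\sum_t(Z_t-w_1Z_{t-1})^2(Z_t-w_2Z_{t-1})^2=0 .$$
That identity forces $Z_L>0$, giving $C_4^{\rm ind}=1$ at every length. To prove Theorem 3.1, we must rule out every such shortcut of degree up to $e^{(\Gamma-\eta)L}$ in all $L$ prefix probabilities.

## 4 Shared Prefixes Make Certification Much Cheaper

Independent responses reveal the $j$th moment of $W_t$ only with the weight $Z_{t-1}^j$ attached. Queries on which the prefix is unusually likely then hide what happens on typical queries. Forking reduces this weight to $Z_{t-1}$ or removes it.

### 4.1 Expert Prefixes Require Linearly Many Responses

Draw one response, cut it at a random position, and request $k-1$ new continuations. This reveals $\mathbb E[Z_{t-1}W_t^j]$ for all $t$ and all $j\le k$. The remaining weight varies by a factor $e^{O(L)}$, which (1) overcomes at degree $O(L)$. No adaptive scheme improves the order.

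**Theorem 4.1.** *There are $c,C>0$, depending only on $\nu$, such that for all large $L$,*
$$k\le cL\ \Longrightarrow\ C_k^{\rm exp}(y)\le e^{-cL},\qquad k\ge CL\ \Longrightarrow\ C_k^{\rm exp}(y)\ge1-e^{-L}.$$

### 4.2 Model Prefixes Require Logarithmically Many Responses

Now cut the model's own answer at a random position and request $k$ continuations. This reveals $\mathbb EW_t^j$ with no weight. Let $\rho=\rho_{a,b}$.

**Theorem 4.2.** *There is $c>0$, depending only on $\nu$, such that for all $k,L\ge1$,*
$$1-4L\rho^{1-k}\ \le\ C_k^{\rm free}(y)\ \le\ \exp\!\Big(-\frac{cL\rho^{-k}}{(k+1)^2}\Big).$$
*In particular, the number of responses needed to certify any fixed confidence in $(0,1)$ is $(1+o(1))\log L/\log\rho$.*

The certificate is $\sum_tg_{a,b}(W_t)$. In the binary example with $k=4$, it is at most $1000/T_2(10)^2<0.026$.

This certificate can also be estimated without calibration. Suppose a decoder emits only tokens with model probability at least $q_{\min}$. On each held-out query, decode an answer and choose $t$ uniformly. Let $B_1,\dots,B_{2m}$ indicate whether each continuation of its first $t-1$ tokens reproduces token $t$. If $z_1,\dots,z_{2m}\in[a,b]$ are the roots of $g_{a,b}$, with multiplicity, then
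$$S=L\prod_{i=1}^{2m}\Big(1-\frac{B_i}{q_tz_i}\Big)$$
has conditional mean $\sum_tg_{a,b}(W_t)$, and $|S|\le L(aq_{\min})^{-2m}$. Hoeffding's inequality gives an upper confidence bound on the hallucination rate that is valid for every process. If all $W_t\in[a,b]$, this bound reaches $\delta$ with $k=O(\log(L/\delta))$ and a number of queries polynomial in $L/\delta$, for fixed $a,b,q_{\min}$.

## 5 Randomized Decoders Face The Same Separation

A randomized decoder only needs a guarantee on average over its outputs, which could be easier than certifying any one of them. The next result constructs processes that defeat all decoders at once. Take binary tokens and fix $\gamma\in(0,1)$. Call an expert **$\gamma$-accurate** if all its next-token probabilities lie in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$.

**Theorem 5.1.** *There is $c=c(\gamma)>0$ with the following property. Let $k\le e^{cL}$ if $\tau={\rm ind}$, let $k\le cL/\log L$ if $\tau={\rm exp}$, and let $k\le c\log L$ if $\tau={\rm free}$. Then for large $L$ there are $(k,\tau)$-equivalent processes $\pi,\pi'$, each giving a uniformly distributed single response, such that $\pi$ is supported on $\gamma$-accurate experts and*
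$$\max_yP_{p\sim\pi'}[p(y)>0]\to0\qquad(L\to\infty).$$
*Conversely, for every process supported on $\gamma$-accurate experts, respectively $e^{O(L)}$, $O(L)$ and $O(\log L)$ responses certify confidence $1-o(1)$ in every $y$.*

Under $\pi$ no decoder ever hallucinates. Under $\pi'$, every decoder that sees only the model's predictions hallucinates on almost all the answers it gives.

## 6 Related Work

**Calibration on tuples.** Pair confidence and statistical hallucination are due to Johnson et al. (2024), whose discussion of when their bound is tight prompted our question. They also conjecture, extending Barber (2020), that $k$ responses identify only $k$ moments. Our problem is to find what those moments imply for long sequences. Ahdritz et al. (2025) introduce $k$th-order calibration and prove Wasserstein convergence at rate $1/\sqrt k$ for a fixed label set. Wasserstein closeness alone does not determine the mass at zero. Ciosek et al. (2026) study the estimation of second-order calibration error for binary labels, and Abbasi-Yadkori et al. (2024) use dependence among repeated answers to lower-bound epistemic uncertainty. We know of no earlier result on how the order of calibration needed under stylistic uncertainty grows with length.

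**Grouped samples.** Mixtures with $m$ components are determined by groups of $2m$ samples (Vandermeulen & Scott, 2019; see also Rabani et al., 2014). The two-atom example in Section 3 applies the same principle at each token. Our processes have a continuum of components.

**Moment problems.** Lemma A.2 is classical moment duality (Isii, 1962). Wu & Yang (2019) use Chebyshev polynomials and moment matching to separate zero probabilities from small ones, and our certificates follow that idea. The moment indeterminacy of the lognormal law (Heyde, 1963) suggests that long products are troublesome, but concerns a single variable. The new steps here are Lemma A.4 and the degree reduction in Section A.5, which control all joint moments. The truncated product in Section A.6 is in the spirit of the dual constructions used for direct product theorems (Sherstov, 2012).

**Conditional and on-policy queries.** Conditional samples are known to help in learning sequence models (Kakade et al., 2023). Querying an expert on the learner's trajectories is a standard remedy for compounding error (Ross et al., 2011) and for confounding (Ortega et al., 2021). Our results quantify the value of both kinds of access for ruling out hallucinations.

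## 7 Discussion

For long answers, where additional responses start matters far more than how many there are. A model with slight stylistic uncertainty needs exponentially many independent responses to certify an answer, but only logarithmically many continuations of that answer.

The lower bounds assume ideal learning, so more data cannot remove them. The upper bounds in Theorems 3.1 and 4.1 use exact probabilities of rare transcripts, and we do not claim they are sample-efficient. We have not determined the leading constant in Theorem 4.1. For randomized decoders, Theorem 5.1 uses specially constructed processes, does not identify the exponent, and leaves a factor of $\log L$ in the expert-forked case.

## A Proofs Of The Theoretical Results

We use four standard inequalities (see Borwein & Erdélyi, 1995). Let $f$ be a polynomial of degree at most $k$ and let $I$ be a compact interval. Write $\|f\|_I$ for the supremum norm, $\operatorname{avg}_I$ for the uniform average, and $\|f\|_{\rm co}$ for the sum of the absolute coefficients.

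- **(P1)** $\|f\|_I\le(k+1)^2\operatorname{avg}_I|f|$.
- **(P2)** $\|f\|_{\rm co}\le C_I^k\operatorname{avg}_I|f|$, where $C_I$ depends only on $I$.
- **(P3)** $\|f'\|_I\le2k^2\|f\|_I/|I|$ (Markov).
- **(P4)** $|f(0)|\le\rho_{\alpha,\beta}^k\|f\|_{[\alpha,\beta]}$ for $0<\alpha<\beta$ (Chebyshev).

The first two follow by expanding $f$ in Legendre polynomials.

### A.1 The Three Certificates

Suppose $F\ge\mathbf 1\{Z_L=0\}$ on $[0,\infty)^L$, and $\mathbb EF$ is determined by the transcript laws. Then every equivalent process hallucinates with probability at most $\mathbb EF$, so $C_k^\tau\ge1-\mathbb EF$. This gives all our lower bounds on $C_k^\tau$.

**Independent responses.** Take $F=g_{\alpha,\beta}(Z_L)$ with $\beta=b^L$ and $\alpha=b^Le^{-(2\Gamma+\eta)L}$. Since $\log\rho_{\alpha,\beta}\ge2\sqrt{\alpha/\beta}$, (1) gives
$$\mathbb EF\le P[Z_L<\alpha]+4\exp\big(-4me^{-(\Gamma+\eta/2)L}\big).$$
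The first term is exponentially small by Hoeffding's inequality for $\sum_t\log(b/W_t)$. The second is doubly exponentially small when $k\ge e^{(\Gamma+\eta)L}$.

**Expert prefixes.** In the protocol of Section 4.1, condition on cutting after token $t-1$. For $1\le j\le k$, the first $j$ responses all begin with $y_{\le t}$ with probability $q_1\cdots q_{t-1}q_t^j\,\mathbb E[Z_{t-1}W_t^j]$. The law of the first response gives $\mathbb EZ_{t-1}$. So the transcript law determines the mean of
$$F=\sum_{t=1}^L(2/a)^{t-1}Z_{t-1}\;g_{a/2,\,b-a/2}(W_t-a/2).$$
Every term is nonnegative. If $Z_L=0$, the first $t$ with $W_t\le a/2$ contributes at least one. On $[a,b]^L$ we have $F\le4L(2b/a)^L\rho_{a/2,\,b-a/2}^{-2m}$, which is at most $e^{-L}$ when $k\ge CL$.

**Model prefixes.** Take $F=\sum_tg_{a,b}(W_t)$. On $[a,b]^L$ it is at most $4L\rho^{1-k}$.

### A.2 Transcripts Are Polynomials

Write $W^n=\prod_tW_t^{n_t}$, and define three nested spaces.

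- $\mathcal F_k^{\rm free}$ is spanned by the $W^n$ for which $n$ is a sum of the indicator vectors of at most $k$ intervals.
- $\mathcal F_k^{\rm exp}$ is spanned by those for which, in addition, $\{t:n_t\ge1\}$ is an initial segment of $\{1,\dots,L\}$, possibly empty.
- $\mathcal F_k^{\rm ind}$ consists of the polynomials of degree at most $k$ in $Z_1,\dots,Z_L$.

**Lemma A.1.** *With the rest of the expert fixed, the probability of any transcript of a $k$-response protocol of type $\tau$ belongs to $\mathcal F_k^\tau$.*

*Proof.* The probability is a factor determined by the protocol, times the probabilities of the freshly drawn tokens. Response $i$ contributes a factor depending on $W$ only if $v_i=y_{\le s}$ for some $s$. If its longest common prefix with $y$ has length $u$, this factor is a constant times
$$W_{s+1}\cdots W_u\,(1-q_{u+1}W_{u+1}),$$
without the last term if $u=L$. Expanding gives one interval per response.

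For independent responses, $s=0$. For expert-forked responses, each token of $v_i$ was freshly drawn at an earlier step, so $W_1\cdots W_s$ divides the earlier factors. By induction the intervals cover an initial segment. ∎

**Lemma A.2.** *Let $\mathcal F$ be a finite-dimensional space of polynomials containing the constants. Suppose every $F\in\mathcal F$ with $F\ge\mathbf 1\{Z_L=0\}$ on $[0,b]^L$ has $\mathbb EF(W)\ge h$. Then some law $Q$ on $[0,b]^L$ gives every member of $\mathcal F$ the same mean as $W$ does, and has $Q[Z_L=0]\ge h$. If $\mathcal F=\mathcal F_k^\tau$, then $C_k^\tau\le1-h$.*

*Proof.* Let $\phi$ be a vector of basis functions. The set of pairs $(\mathbb E_Q\phi,r)$ with $r\le Q[Z_L=0]$ is convex. It is closed, by weak compactness and because $\{Z_L=0\}$ is closed. If it omits $(\mathbb E\phi(W),h)$, there are $\lambda,\lambda_0,c$ with
$$\lambda\cdot\mathbb E\phi(W)+\lambda_0h>c\ge\lambda\cdot\mathbb E_Q\phi+\lambda_0r$$
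for all such pairs. Taking $Q$ to be the law of $W$ and $r<\min(0,h)$ shows that $\lambda_0>0$. Taking point masses shows that $F=(c-\lambda\cdot\phi)/\lambda_0$ dominates $\mathbf 1\{Z_L=0\}$. But $\mathbb EF<h$, a contradiction.

For the last claim, draw $W$ from $Q$, independently of the rest of the expert. This defines a process because $q_tb<1$. It is equivalent to $\pi$ by Lemma A.1. ∎

We will apply the lemma through a coupling. Suppose $W^\circ\in[0,b]^L$ has a zero coordinate on an event $\mathcal G$. If $F\ge\mathbf 1\{Z_L=0\}$, then on $\mathcal G$ we have $F(W)\ge\max\{0,1-|F(W)-F(W^\circ)|\}$. Hence
$$\mathbb EF(W)\ge P[\mathcal G]-\mathbb E\big[\mathbf 1_{\mathcal G}\,|F(W)-F(W^\circ)|^{1/2}\big].\tag{2}$$
It suffices to bound the last term when $\mathbb E|F(W)|\le1$, since otherwise $\mathbb EF>1$ already.

### A.3 Proofs Of Proposition 2.4 And Theorem 4.2

*Proof of Proposition 2.4.* For every equivalent process, Cauchy–Schwarz gives
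$$P[Z_L>0]\ge(\mathbb EZ_L)^2/\mathbb EZ_L^2=C_{\rm cheat}(y)=(\mathbb EW_1^2)^{-L}.$$
For equality, replace each $W_t$ by an independent variable that equals $\mathbb EW_1^2\le b$ with probability $1/\mathbb EW_1^2$, and is zero otherwise. This preserves the first two moments of each coordinate, and so all means on $\mathcal F_2^{\rm free}$. ∎

*Proof of Theorem 4.2.* It remains to prove the upper bound on $C_k^{\rm free}$. Let $f\ge\mathbf 1_{\{0\}}$ on $[0,b]$ have degree at most $k$. By (P4), (P1) and the lower bound on the density,
$$1\le f(0)\le c^{-1}\rho^k(k+1)^2\,\mathbb Ef(W_1).$$
Lemma A.2 with $L=1$ gives a law $\nu'$ with the same first $k$ moments as $\nu$, and mass at least $c\rho^{-k}/(k+1)^2$ at zero. Draw the coordinates independently from $\nu'$. This preserves all means on $\mathcal F_k^{\rm free}$ and gives the stated bound. ∎

### A.4 Proof Of Theorem 4.1

We show that a polynomial in $\mathcal F_k^{\rm exp}$ barely notices when one randomly chosen coordinate is set to zero. Any monomial that notices must contain all earlier coordinates. We can inflate all such monomials exponentially while changing the law of $W$ by a much smaller exponential factor, so they must have been small to begin with. The first lemma rules out cancellation among them.

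**Lemma A.3.** *Let $\theta>1$ and $1\le k\le N$. Let $G=\sum_dG_dx^d$, where $d$ ranges over vectors in $\mathbb Z^N$ with $\|d\|_1\le2k$. Then, with $C$ depending only on $\theta$,*
$$\|G\|_{\rm co}^{1/2}\le(CN/k)^{4k}\operatorname{avg}_{[1,\theta]^N}|G|^{1/2}.$$

*Proof.* Apply Gram–Schmidt to $1,x,x^{-1},x^2,x^{-2},\dots$ under the uniform law on $[1,\theta]$. Call the resulting orthonormal functions $\phi_0=1,\phi_1,\phi_{-1},\dots$. The polynomial $x^{|j|}\phi_j$ has degree at most $2|j|$ and mean absolute value at most $\theta^{|j|}$. So (P2) gives $\|\phi_j\|_{\rm co}\le C_1^{|j|}$ for some $C_1\ge1$.

The function $G$ is a combination of the orthonormal products $\prod_i\phi_{d_i}(x_i)$ with $\|d\|_1\le2k$. Their number $D$ is at most $4^k\binom{N+2k}{2k}\le(3eN/k)^{2k}$, and each coefficient is at most $\|G\|_2$ in absolute value. Thus $\|G\|_{\rm co}\le DC_1^{2k}\|G\|_2$. On the cube we also have $\|G\|_\infty\le\theta^{2k}\|G\|_{\rm co}$. Therefore
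$$\|G\|_{\rm co}^2\le D^2C_1^{4k}\|G\|_\infty^{3/2}\operatorname{avg}|G|^{1/2}\le D^2C_1^{4k}\theta^{3k}\|G\|_{\rm co}^{3/2}\operatorname{avg}|G|^{1/2}.$$
Dividing by $\|G\|_{\rm co}^{3/2}$ proves the claim. ∎

**Lemma A.4.** *There is $c=c(\nu)>0$ such that the following holds for all large $L$. There is a random vector $W^\circ$, obtained from $W$ by setting at most one coordinate to zero, such that $P[W^\circ=W]\le e^{-cL}$ and*
$$\mathbb E|F(W)-F(W^\circ)|^{1/2}\le e^{-cL}\big(\mathbb E|F(W)|\big)^{1/2}$$
*for all $k\le cL$ and all $F\in\mathcal F_k^{\rm exp}$.*

*Proof.* **Marking coordinates.** Let $\theta=(b/a)^{1/3}$. For $z\in[1,\theta^2]$, let $\nu_z$ be uniform on $[za,z\theta a]\subset[a,b]$. Choose $A\ge1$ with $d\nu_z/d\nu\le A$ for all these $z$, and fix
$$0<\varepsilon<\min\{1/A,\ (\log\theta)/(8A^2)\}.$$
Generate $W$ by marking each coordinate independently with probability $\varepsilon$. Draw marked coordinates from $\nu_1$ and the others from $(\nu-\varepsilon\nu_1)/(1-\varepsilon)$.

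Let $t_1<t_2<\cdots$ be the marked positions, and put $N=\lceil\varepsilon L/2\rceil$. If $t_N$ exists, obtain $W^\circ$ by zeroing coordinate $t_N$. Otherwise let $W^\circ=W$. By Chernoff's bound, the latter case has probability at most $e^{-\varepsilon L/8}$.

**Inflating the marked coordinates.** Fix $x\in[1,\theta]^N$ and put $x_0=1$. Form $W^x$ by multiplying coordinate $t_i$ by $\theta x_i/x_{i-1}\in[1,\theta^2]$, for every $i\le N$ for which $t_i$ exists.

Given all earlier marks and values, $W^x_t$ has law $\nu+\varepsilon(\nu_z-\nu_1)$ for some $z\in[1,\theta^2]$. Its density relative to $\nu$ lies in $[1-A\varepsilon,1+A\varepsilon]$. By averaging, the same is true given only $W^x_{<t}$. Each conditional likelihood ratio therefore has second moment at most $1+A^2\varepsilon^2$ under $\nu$. So the likelihood ratio of $W^x$ to $W$ has second moment at most $e^{A^2\varepsilon^2L}$. By Cauchy–Schwarz,
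$$\mathbb E|F(W^x)|^{1/2}\le e^{A^2\varepsilon^2L/2}\big(\mathbb E|F(W)|\big)^{1/2}\le\theta^{N/8}\big(\mathbb E|F(W)|\big)^{1/2}.\tag{3}$$

**Reading off coefficients.** Fix $W$ and the marks, suppose $t_N$ exists, and let $G(x)=F(W^x)$. A monomial $W^n$ of $F$ becomes $W^n\theta^{s(d)}x^d$, where
$$d_i=n_{t_i}-n_{t_{i+1}}\ \ (i<N),\qquad d_N=n_{t_N},\qquad s(d)=\sum_{i\le N}i\,d_i=\sum_{i\le N}n_{t_i}.$$
Each interval in $n$ contributes at most two to $\|d\|_1$, so $\|d\|_1\le2k$.

Zeroing coordinate $t_N$ removes exactly the monomials with $d_N\ge1$. Their supports are initial segments, so they have $s(d)\ge N$. Hence
$$|F(W)-F(W^\circ)|=\Big|\sum_{d:\,d_N\ge1}G_d\,\theta^{-s(d)}\Big|\le\theta^{-N}\|G\|_{\rm co}.$$
Take square roots, apply Lemma A.3, and average (3) over $x$. This gives
$$\mathbb E|F(W)-F(W^\circ)|^{1/2}\le\theta^{-3N/8}(CN/k)^{4k}\big(\mathbb E|F(W)|\big)^{1/2}.$$
When $k/N$ is below a small constant, $(CN/k)^{4k}\le\theta^{N/8}$. Since $N\ge\varepsilon L/2$, the lemma follows. ∎

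Lemma A.4, inequality (2) and Lemma A.2 give $C_k^{\rm exp}\le2e^{-cL}$ for $k\le cL$. Decreasing $c$ and using Section A.1 completes the proof of Theorem 4.1. ∎

### A.5 Proof Of Theorem 3.1

It remains to prove the first implication, and we may assume $\eta<\Gamma$. Let $k\le e^{(\Gamma-\eta)L}$, and let $F\in\mathcal F_k^{\rm ind}$ satisfy $\mathbb E|F(W)|\le1$. We show that, after a typical long prefix, $F$ is close to a polynomial of *bounded* degree in the remaining prefix products. Lemma A.4 then applies to the remaining coordinates. The constants $A_i\ge1$ below depend only on $\nu$ and $\eta$.

**A line toward the top of the support.** Put $U_t=b-\lambda(b-W_t)$ and $V_t=U_1\cdots U_t$. Choose $\lambda,\kappa\in(0,1)$ so small that
$$(1-\kappa)\,\mathbb E\log(U_1/W_1)>2\Gamma-\eta.$$
Let $\ell=\lfloor(1-\kappa)L\rfloor$. Call coordinates $1,\dots,\ell$ *early* and the others *late*. Set
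$$\sigma=\frac{Z_\ell}{V_\ell-Z_\ell},\qquad u=e^{-\eta L},\qquad\mathcal E=\{2k^2\sigma\le u\}.$$
Here $V_\ell>Z_\ell$ almost surely, and $\mathcal E$ depends only on the early coordinates. Since $k^2\le e^{(2\Gamma-2\eta)L}$, Hoeffding's inequality for $\log(V_\ell/Z_\ell)$ shows that $P[\mathcal E^c]$ is exponentially small.

For $s\in[0,1]$, let $W(s)$ have the same late coordinates as $W$, and early prefix products
$$Z_t(s)=(1-s)Z_t+sV_t\qquad(t\le\ell).$$
For early $t$, the ratio $W_t(s)=Z_t(s)/Z_{t-1}(s)$ is a convex combination of $W_t$ and $U_t$, with weights determined by $s$ and $W_{<t}$. Thus $W_t(s)=b-\lambda_t(b-W_t)$, where $\lambda_t\in[\lambda,1]$ is determined by $s$ and $W_{<t}$. Its conditional law is supported in $[a,b]$ and has density at most a constant $A_1$ relative to $\nu$. Consequently
$$\mathbb E|F(W(s))|\le A_1^L\qquad\text{for all }s\in[0,1].\tag{4}$$

**Reducing the degree.** Every prefix product of $W(s)$ is affine in $s$, so $f(s)=F(W(s))$ has degree at most $k$. Write $f(s)=\sum_jf_j\,(s+\sigma)^j$. For late $t$,
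$$Z_t(s)=(V_\ell-Z_\ell)(s+\sigma)R_t,\qquad R_t=W_{\ell+1}\cdots W_t.$$
Each factor $R_t$ comes with a factor $s+\sigma$. So, for fixed early coordinates, $f_j$ is a polynomial of degree at most $j$ in $R_{\ell+1},\dots,R_L$. Define $H_j=\mathbf 1_{\mathcal E}f_j\sigma^j$. Setting $s=0$ gives $\mathbf 1_{\mathcal E}F=\sum_jH_j$, as an identity of polynomials in the late coordinates.

Iterating (P3) gives $|f^{(i)}(0)|\le(2k^2)^i\|f\|_{[0,1]}$. Since $f_j=f^{(j)}(-\sigma)/j!$, Taylor expansion at zero gives, on $\mathcal E$,
$$|f_j|\sigma^j\le\frac{\sigma^j}{j!}\sum_{i\ge0}\frac{\sigma^i}{i!}|f^{(j+i)}(0)|\le e\,u^j\|f\|_{[0,1]}.$$
By (P1) and (4),
$$\mathbb E|H_j(W)|\le e(k+1)^2A_1^Lu^j\le A_2^Lu^j.\tag{5}$$

**Zeroing a late coordinate.** Construct $W^\circ$ by applying Lemma A.4 to the late coordinates, independently of the early ones. The polynomial $H_j$ has degree at most $j$ in each late coordinate. By (P2) and the lower bound on the density, zeroing one specified late coordinate multiplies $\mathbb E|H_j|$ by at most $A_3^j$, for $j\ge1$. Summing over the possible coordinates and using (5),
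$$\mathbb E|H_j(W)|+\mathbb E|H_j(W^\circ)|\le(L+2)A_2^L(A_3u)^j.$$

Choose a constant integer $J$ with $A_2e^{-\eta J}\le e^{-1}$. Split $\mathbf 1_{\mathcal E}F=H_{\le J}+H_{>J}$ according to the index $j$. For large $L$, summing the geometric series gives
$$\mathbb E|H_{>J}(W)|+\mathbb E|H_{>J}(W^\circ)|\le e^{-L}.$$
In particular, $\mathbb E|H_{\le J}(W)|\le2$.

For fixed early coordinates, $H_{\le J}$ belongs to $\mathcal F_J^{\rm ind}\subset\mathcal F_J^{\rm exp}$ in at least $\kappa L$ late coordinates. Apply Lemma A.4 conditionally, and then Jensen's inequality. Adding the contribution of $H_{>J}$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}|F(W)-F(W^\circ)|^{1/2}\big]\le\sqrt2\,e^{-c\kappa L}+e^{-L/2}.$$
Now use (2) with $\mathcal G=\mathcal E\cap\{W^\circ\ne W\}$, followed by Lemma A.2. This shows that $C_k^{\rm ind}$ is exponentially small. ∎

### A.6 Proof Of Theorem 5.1

Throughout, take $q_t=1/2$ and $[a,b]=[1-\gamma,1+\gamma]$, and write $\mu$ for the uniform law on bit strings.

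**The converse.** The second and third certificates of Section A.1 are small everywhere on $[a,b]^L$. For independent responses, the same holds for $g_{a^L,b^L}(Z_L)$ when $k\ge L(b/a)^{L/2}$.

**Free protocols.** Let $\nu$ be uniform on $[a,b]$, and take $\nu'$ from Section A.3. Average $\nu'$ with its reflection under $w\mapsto2-w$. This preserves the first $k$ moments, and puts mass of order at least $\rho^{-k}/(k+1)^2$ at both $0$ and $2$.

Draw the values $2p(1\mid v)$ independently at all prefixes, from $\nu$ for $\pi$ and from the new law for $\pi'$. Each transcript probability has degree at most $k$ in each value, so the processes are equivalent. When $k\le c\log L$ with $c$ small, each response has positive probability under $\pi'$ with probability $o(1)$.

**A reduction for the other two types.** It suffices to find a $\gamma$-accurate expert $p^+$, an expert $p^-$, and a signed measure $\Xi$ on $\gamma$-accurate experts, such that
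$$\Lambda(p^+)-\Lambda(p^-)=\int\Lambda\,d\Xi,\qquad\|\Xi\|\to0,\qquad\mu(\operatorname{supp}p^-)\to0.\tag{6}$$
Here $\Lambda$ ranges over all transcript probabilities of the given type, and $\|\cdot\|$ is the total variation norm.

Indeed, summing over transcripts shows that $\Xi$ has total mass zero. Let $\Xi_+$ and $\Xi_-$ be its positive and negative parts. Then $\delta_{p^+}+\Xi_-$ and $\delta_{p^-}+\Xi_+$ normalize to equivalent processes. Finally, relabel all responses by XOR with an independent uniform string. This preserves equivalence and $\gamma$-accuracy, and makes a single response uniform. It also gives $P_{\pi'}[p(y)>0]\le\mu(\operatorname{supp}p^-)+\|\Xi\|$ for every $y$.

**One block.** On $\{0,1\}^M$, let $r$ have independent bits with mean $\frac12+\frac\gamma4$. For a prefix $v$, write $D_r(v)=2^{|v|}r(v)$. For full strings,
$$\delta:=\mathbb E_\mu\sqrt{D_r}=\Big(\frac{\sqrt{1+\gamma/2}+\sqrt{1-\gamma/2}}2\Big)^M$$
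is exponentially small in $M$. Call a full string *light* if $D_r\le\delta$, and *heavy* otherwise. Then $\mu(\text{heavy})\le\sqrt\delta$ by Markov's inequality, and $r(\text{light})\le\delta$.

Let $r_0$ be $r$ conditioned on being heavy, and put $r_s=(1-s)r_0+s\mu$. For large $M$ we have $D_{r_0}=\kappa(D_r-E)$ at all prefixes, with a constant $\kappa\in[1,2]$ and a function $0\le E\le\delta$. So for any next bit $x$,
$$|D_{r_0}(vx)-D_{r_0}(v)|\le\tfrac\gamma2D_{r_0}(v)+3\delta.$$
Since $D_{r_s}=(1-s)D_{r_0}+s$, the law $r_s$ is $\gamma$-accurate whenever $s_0:=3\delta/\gamma\le s\le1$.

Suppose $\omega:=8k^2s_0\le1$. For $f$ of degree at most $k$, Taylor expansion at $s_0$ and (P3) give
$$|f(s_0)-f(0)|\le(e^{4k^2s_0}-1)\|f\|_{[s_0,1]}\le\omega\|f\|_{[s_0,1]}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[s_0,1]$ with $\|\xi\|\le\omega$ and $\int f\,d\xi=f(s_0)-f(0)$ for all such $f$.

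**Independent protocols.** Take $M=L$, $p^+=r_{s_0}$ and $p^-=r_0$, and let $\Xi$ be the image of $\xi$ under $s\mapsto r_s$. Transcript probabilities have degree at most $k$ in $s$. So (6) holds when $k\le e^{cL}$ with $c$ small.

**Expert-forked protocols.** Use $2k$ blocks of length $M=\lceil C\log L\rceil$, followed by $d=\lceil\log L\rceil$ further bits. These fit within length $L$ when $k\le cL/\log L$ and $c$ is small in terms of $C$.

The expert $p_{s,w}$ draws block $i$ independently from $r_{s_i}$. If all blocks are light, it sets each of the next $d$ bits to one with probability $w/2$. All other bits are fair. This expert is $\gamma$-accurate for $s\in[s_0,1]^{2k}$ and $w\in[a,b]$. Let $p^+$ and $p^-$ have all $s_i=s_0$, with $w=1$ and $w=0$ respectively. Then
$$\mu(\operatorname{supp}p^-)\le2k\sqrt\delta+2^{-d}.$$

Each transcript probability factors as $\Lambda=h(w)\prod_if_i(s_i)$, where $h$ is a polynomial of degree at most $kd$. By (P4) and Hahn–Banach, some signed measure $\zeta$ on $[a,b]$ has $\|\zeta\|\le2\rho^{kd}$ and $\int h\,d\zeta=h(1)-h(0)$ for all such $h$. Let $\chi$ be the point mass at $s_0$ minus $\xi$. Then $\|\chi\|\le2$, and $\int f\,d\chi=f(0)$ for polynomials of degree at most $k$. Define
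$$B=\sum_{S\subset\{1,\dots,2k\},\ |S|\le k}\chi^{\otimes S}\otimes\xi^{\otimes S^c},$$
and let $\Xi$ be the image of $B\otimes\zeta$ under $(s,w)\mapsto p_{s,w}$. Without the restriction $|S|\le k$, the sum would be the point mass at $(s_0,\dots,s_0)$.

We check the identity in (6). If no response in the transcript has all its blocks light, then $h$ is constant and both sides vanish.

Otherwise, note that at most $k$ blocks have a fork strictly inside them. For any other block $i$, each response either copies the whole block or draws it afresh, so $f_i$ is a polynomial of degree at most $k$. Since prefixes are copied only from earlier responses, some response drew a light string there afresh. That draw contributes the factor $s_i2^{-M}$, so $\int f_i\,d\chi=f_i(0)=0$. Every set $S$ with $|S|>k$ contains such a block. The omitted terms therefore vanish, and $\int\prod_if_i\,dB=\prod_if_i(s_0)$. This proves the identity.

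Finally,
$$\|\Xi\|\le4^k\cdot2^k\omega^k\cdot2\rho^{kd}=2(8\omega\rho^d)^k.$$
Since $k\le L$, choosing $C$ large makes both $\omega\rho^d$ and $k\sqrt\delta$ tend to zero. This gives (6) and completes the proof. ∎
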